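# Zero-Sum Games under Moment Conditions without an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that knows only a few moments of demand and maximizes her worst-case expected profit plays a zero-sum game against Adverse Nature. Li, Fu and Teo show that, if this game has an equilibrium, the two players' models have the same value and the firm's first-order conditions carry zero Lagrangian multipliers. We remove the equilibrium hypothesis. Under a regularity condition in the action, the multipliers still vanish at every robust optimal action. For payoffs that are concave in a nonnegative scalar demand, with slopes varying by at most $p$, we determine the largest possible gap between the two values exactly, given the mean and any $t$-th moment with $t>1$. With standard deviation $\sigma$ the sharp bound is $0.1145\ldots\,p\sigma$, however the payoff depends on the action. If profit is a sum of $n$ such payoffs, each governed by its own decision, the gap is at most $3p\sigma$ for every $n$. For sums of concave Lipschitz payoffs driven by $d$ random factors with known mean and covariance, a bound independent of $n$ holds if and only if $d\le2$.

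*Key words:* Robust optimization, zero-sum games, moment-based ambiguity, min-max gap, nonconcave payoffs

## 1. Introduction

A planner who knows little about demand beyond its mean and variance can protect herself by maximizing the expected profit that she is guaranteed under every distribution with those moments. This rule goes back to Scarf (1958). It turns planning into a game in which the firm picks one action and Adverse Nature picks a distribution.

Li, Fu and Teo (n.d.), hereafter LFT, approach the game from the side of Adverse Nature. They treat the firm's first-order conditions (FOCs) as extra moment constraints. Their Theorem 1 assumes that an equilibrium exists and draws two conclusions: the two players' models have equal values, and the multipliers of the extra constraints can be taken to be zero. Several closed-form inventory rules follow.

The hypothesis is natural when profit is concave in the action. Fixed ordering costs, quantity discounts and batch sizes all destroy that concavity. The firm may then have a robust optimal action although the game has no equilibrium. We ask what remains of the theorem in this situation. The multiplier conclusion survives under a regularity condition. The value conclusion fails, but for payoffs concave in a scalar demand we can say exactly how badly.

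### 1.1. Literature Review

The closest work is LFT. Its game-theoretic approach is developed for multi-sourcing by Fu et al. (2025); see also Jiang et al. (2026) on dual sourcing. Das et al. (2021) and Guo et al. (2022) study the newsvendor with a known $t$-th moment, and Li et al. (2026) characterize worst-case distributions for distorted utilities. General results that equate the two values, from Sion (1958) to those surveyed by Kuhn et al. (2025), rely on some form of concavity in the action.

Without concavity, the gap between the values is what the firm could gain by randomizing. Delage et al. (2019) show that this gain can be positive. Delage and Saif (2022) bound it for mixed-integer models by the gain from a convex relaxation of the instance. For payoffs concave in demand, Jensen's inequality and Scarf's bound give the a priori estimate $p\sigma/2$. We are not aware of an earlier sharp bound. Ours starts from the least upper bound of the ambiguity set in convex order, a classical object (Müller and Stoyan 2002) that Mao et al. (2022) use for robust risk evaluation.

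For separable nonconvex programs, the Shapley–Folkman lemma bounds the duality gap in terms of the number of coupling constraints (Aubin and Ekeland 1976, Udell and Boyd 2016, Kerdreux et al. 2017). The firm's model has one constraint for each demand level, so these bounds do not apply directly. We combine their vertex argument with iterated rounding in the spirit of Beck and Fiala (1981). In higher dimensions we use tools from discrepancy theory, which are credited in Section 5.

### 1.2. Our Contributions

- We prove the zero-multiplier property without an equilibrium and without quasi-concavity, for payoffs that are regular in the action.
- For payoffs concave in a scalar demand with a bounded slope range, we find the exact worst-case gap. One explicit distribution, independent of the payoff, certifies the bound in all these games.
- Under mean-variance ambiguity, we show that the gap does not accumulate over separate decisions. For concave Lipschitz payoffs this remains true with two random factors and fails with three.

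Section 2 states the main theorem. Section 3 computes the exact gap, Section 4 treats many decisions, and Section 5 treats several random factors. Section 6 discusses two further issues and Section 7 concludes. Proofs are in the Appendix.

## 2. The Main Result

### 2.1. The Firm's Perspective

Fix $t>1$, $\mu>0$ and $m_t>\mu^t$. Let $\Omega$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and $t$-th moment $m_t$. For $t=2$ we write $m_2=\mu^2+\sigma^2$ and $\rho=\sigma/\mu$.

The firm chooses $Q$ from a nonempty set $\mathcal Q$ and earns $Z(\theta|Q)$ when demand is $\theta$. Put
$$Z(Q,F)=\int Z(\theta|Q)\,dF(\theta),\qquad Z_{wst}(Q)=\inf_{F\in\Omega}Z(Q,F),\qquad Z^*=\sup_{Q\in\mathcal Q}Z_{wst}(Q).$$
We assume throughout that $Z^*$ is finite. An action attaining it is *robust optimal*.

Write $Y(\theta)=y_0+y_1\theta+y_2\theta^t$. The firm's semi-infinite programming (SIP) model is
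$$P^*=\sup_{Q,y}\{y_0+y_1\mu+y_2m_t:\ Y(\theta)\le Z(\theta|Q)\ \ \forall\theta\ge0\}.\tag{2.1}$$

We use the following two assumptions separately.

**Assumption 1.** The set $\mathcal Q$ is a convex subset of a Euclidean space. For $Q$ in a neighborhood of $\mathcal Q$, the payoff is continuous in $\theta$ and locally Lipschitz in $Q$, and its Clarke gradient $\partial Z(\theta|Q)$ in $Q$ has a closed graph in $(\theta,Q)$. For some $0\le t'<t$, the payoff and these gradients are bounded by a multiple of $1+\theta^{t'}$, locally uniformly in $Q$.

This covers the minimum of finitely many smooth functions with such growth.

**Assumption 2.** For every $Q$, the function $Z(\cdot|Q)$ is continuous and concave on $[0,\infty)$, and its slopes lie in an interval of length $p>0$.

Assumption 2 does not restrict the action set or the dependence on $Q$. It holds in the newsvendor and multi-source models of LFT with arbitrary, even discontinuous, capacity reservation costs.

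We call the game *separable* if
$$Z(\theta|Q)=z_0(\theta|Q_0)+\sum_{i=1}^nz_i(\theta|Q_i),\qquad \mathcal Q=\mathcal Q_0\times\cdots\times\mathcal Q_n,\tag{2.2}$$
where $z_0$ is concave in $Q_0$ on a convex set $\mathcal Q_0$. The other $n$ decisions are arbitrary.

### 2.2. Adverse Nature's Perspective

Adverse Nature's value is
$$Z_1^*=\inf_{F\in\Omega}\sup_{Q\in\mathcal Q}Z(Q,F)\ \ge\ Z^*.$$
Equality holds if the game has an equilibrium, that is, a saddle point $(Q^*,F^*)$.

Attaching multipliers $a$ to the firm's FOCs at $Q$ gives Adverse Nature's SIP model:
$$\begin{aligned}P_1(Q)=\sup_{y,a}\ \ &y_0+y_1\mu+y_2m_t\\ \text{s.t. }\ &Y(\theta)+a\cdot v\le Z(\theta|Q)\quad\forall\theta\ge0,\ \forall v\in\partial Z(\theta|Q).\end{aligned}\tag{2.3}$$
Here $a$ ranges over $\{\lambda(Q-Q'):\lambda\ge0,\ Q'\in\mathcal Q\}$, so it is unrestricted at interior actions. We say that $Q$ *has zero multipliers* if (2.3) has an optimal solution with $a=0$.

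LFT's equation (2.6) also maximizes over $Q$. We hold $Q$ fixed, because the joint supremum is infinite even in Scarf's model. To see this, take $Z(\theta|q)=\min(\theta,q)-q/2$ with $q>2\mu$. Then $Y(\theta)=-q/2+a(1/2-\theta/q)$ is feasible for every $a\ge0$, and its objective value is unbounded in $a$.

To describe the gap, define
$$\pi_F(q)=\int(\theta-q)^+dF(\theta),\qquad\bar\pi(q)=\sup_{F\in\Omega}\pi_F(q),\qquad\psi(q)=\bar\pi(q)-(\mu-q)^+.$$
Let $\varepsilon^*$ be the positive root, unique by Lemma 1 below, of
$$t(t-1)\int_0^\infty q^{t-2}\,(\psi(q)-\varepsilon)^+\,dq=m_t-\mu^t.\tag{2.4}$$

**Theorem 1.** *The following statements hold whether or not the game has an equilibrium.*

*i) Under Assumption 1, every robust optimal action $Q^*$ has zero multipliers, and $P^*=Z^*=P_1(Q^*)$. When robust optimal actions exist, they are exactly the maximizers of $P_1$ among the actions with zero multipliers.*

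*ii) Under Assumption 2,*
$$0\le Z_1^*-Z^*\le p\,\varepsilon^*.$$
*For every $(t,\mu,m_t)$, some game satisfying Assumption 2 attains the upper bound. If $t=2$, then $\varepsilon^*\le u_0\sigma/2=0.1145\ldots\sigma$, with equality when $\rho\le u_0$. Here $u_0=0.2290\ldots$ is the root in $(0,1)$ of $u^2-\ln u^2=3$.*

*iii) Let $t=2$ and let the game be separable. Suppose that each of $z_1,\dots,z_n$ satisfies Assumption 2 with constant $p$, and that $z_0$ satisfies it with any constant. Then, for every $n$,*
$$0\le Z_1^*-Z^*\le3p\sigma.$$

If an equilibrium exists, then $Z_1^*=Z^*$, and part i) returns both conclusions of LFT with their model evaluated at $Q^*$. Model (2.3) is closely related to the dual of Wolfe (1961), and the proof of part i) adapts the stationarity argument for max-min problems (Danskin 1967). The main novelty lies in parts ii) and iii) and in Theorem 2.

## 3. The Exact Gap under the First and t-th Moment

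For $\varepsilon>0$ put
$$\pi_\varepsilon(q)=\max\{\bar\pi(q)-\varepsilon,\ \mu-q,\ 0\}.$$

**Lemma 1.** *Each $\pi_\varepsilon$ equals $\pi_{F_\varepsilon}$ for a distribution $F_\varepsilon$ on $[0,\infty)$ with mean $\mu$ and bounded support. Equation (2.4) has a unique positive root, and $F^\circ:=F_{\varepsilon^*}$ belongs to $\Omega$.*

### 3.1. A Nearly Dominant Strategy

**Proposition 1.** *a) Under Assumption 2, every action satisfies*
$$Z(Q,F^\circ)-p\varepsilon^*\le Z_{wst}(Q)\le Z(Q,F^\circ).$$
*Hence any best response to $F^\circ$ guarantees the firm at least $Z_1^*-p\varepsilon^*$.*

*b) Consider the newsvendor game*
$$Z(\theta|q)=p\min(\theta,q)-p\,(\mu-\bar\pi(q)),\qquad q\ge0,\tag{3.1}$$
*whose ordering cost is increasing and concave. It has $Z^*=0$ and $Z_1^*=p\varepsilon^*$.*

*c) For every $G\in\Omega$ and $\eta>0$, there is a game satisfying Assumption 2 in which some best response to $G$ guarantees at most $Z^*-p\varepsilon^*+\eta$.*

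Thus the firm can replace her robust problem by an ordinary stochastic program under $F^\circ$ and lose at most $p\varepsilon^*$. No other member of $\Omega$ offers a better uniform guarantee. A quantity discount is enough to produce the largest gap.

### 3.2. Closed-Form Solution for Mean and Variance

**Proposition 2.** *Let $t=2$. Then $\varepsilon^*=u\sigma/2$ with $u\le u_0$. If $\rho\le u_0$, then $u=u_0$. If $\rho>u_0$, then $u$ is the unique root in $(0,\min(\rho,1/\rho))$ of*
$$u^2-\ln(\rho u)-\frac{2u}{\rho}+\frac{u^2}{2\rho^2}=\frac32.\tag{3.2}$$

For $\rho\le u_0$, differentiating $\pi_{\varepsilon^*}$ gives
$$F^\circ(\theta)=\frac12+\frac{\theta-\mu}{2\sqrt{\sigma^2+(\theta-\mu)^2}}\quad\text{for }|\theta-\mu|<w\sigma,\qquad w=\frac{1-u_0^2}{2u_0}=2.068\ldots,$$
with the remaining mass at the two endpoints. This is a scaled Student distribution with two degrees of freedom, clipped so that its variance is $\sigma^2$.

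## 4. Planning with Many Decisions

Suppose that $n$ products respond to one market shock, and that each has its own price, setup cost and batch size. Part ii) bounds the gap by a multiple of $np\sigma$. Part iii) removes the factor $n$.

The proof starts from lotteries over actions, one for each decision, that nearly guarantee $Z_1^*$. Call a decision *random* if its lottery is not a point mass. The randomness is removed in rounds.

**Lemma 2.** *In the setting of Theorem 1iii), let decisions $1,\dots,n$ use finitely supported lotteries, of which at most $k$ are random. For every integer $m\ge4$, these lotteries can be changed, within their supports, so that at most $m-2$ are random and expected profit falls by at most $2kp\sigma/m^2$ under every $F\in\Omega$.*

Halving the number of random decisions therefore costs $O(p\sigma/k)$, and these costs have a bounded sum. By Proposition 1b), the constant 3 cannot be replaced by anything below $0.1145$. We do not claim that it is optimal.

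## 5. Several Random Factors

LFT's component commonality model has two-dimensional demand. We therefore ask in which dimensions part iii) persists. In this section $\Omega$ consists of the distributions on $\mathbb R_+^d$ with a given mean and covariance matrix $\Sigma$.

**Theorem 2.** *Consider separable games in which $z_1,\dots,z_n$ are concave and $L$-Lipschitz in $\theta$, and $z_0$ is Lipschitz in $\theta$ uniformly in $Q_0$.*

*a) If $d\le2$, then $Z_1^*-Z^*\le CL\sqrt{\operatorname{tr}\Sigma}$ for every $n$, where $C$ is an absolute constant.*

*b) Let $d\ge3$, and take the mean and covariance of the uniform distribution on $[0,1]^d$. For all large $n$ there is such a game, with $L=16$ and two options per decision, in which $Z_1^*-Z^*\ge c\sqrt{\ln n}$, where $c>0$ is an absolute constant.*

Part a) follows the scheme of partial coloring with local linear approximation that Matoušek (1996) and Siegel (2023) use for zonoids. We use the coloring theorem of Lovett and Meka (2015), a parametrization by position plus gradient that goes back to Dudley (1974), and the dyadic rounding of Lovász et al. (1986).

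In part b), a volume argument of the kind used by Lovász et al. (1986) produces a constant loss at each of about $\ln n$ scales. The Riesz product of Halász (1981) then combines these losses.

## 6. Discussions

### 6.1. Existence of an Equilibrium

Section 6.1 of LFT proposes zero multipliers as a test for the existence of an equilibrium. The test is not valid for general nonconcave payoffs. For $t=2$, the cost in (3.1) is continuously differentiable once it is extended linearly to $q<0$, so Assumption 1 holds. Every order quantity is robust optimal and hence has zero multipliers. Yet $Z_1^*>Z^*$, so no equilibrium exists.

### 6.2. Other Ambiguity Sets

**Proposition 3.** *Let $\Omega\neq\emptyset$ consist of the distributions on $[0,\infty)$ with mean $\mu$ that satisfy a family of constraints $\int\phi_j\,dF\le b_j$, with each $\phi_j$ convex and continuous. Suppose that $\bar\pi(q)\to0$ as $q\to\infty$. Then the largest gap under Assumption 2 is exactly $p\inf\{\varepsilon>0:F_\varepsilon\in\Omega\}$.*

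In particular, the gap vanishes when a single member of $\Omega$ attains $\bar\pi$ everywhere. This happens with information on the range, the mean and the mean absolute deviation (Ben-Tal and Hochman 1972).

## 7. Concluding Remark

Adverse Nature's model remains informative without an equilibrium. For regular payoffs, its zero multipliers still locate the robust optimal actions. For payoffs concave in a scalar demand with slope range $p$, her min-max value exceeds the firm's value by at most $p\varepsilon^*$, and this bound is exact. We have not determined the best constant in Theorem 1iii) or the exact growth rate in Theorem 2b).

## References

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3):225–245.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8.

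Ben-Tal, A. and Hochman, E. (1972). More bounds on the expectation of a convex function of a random variable. *Journal of Applied Probability*, 9(4):803–812.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Danskin, J. M. (1967). *The Theory of Max-Min*. Springer.

Das, B., Dhara, A., and Natarajan, K. (2021). On the heavy-tail behavior of the distributionally robust newsvendor. *Operations Research*, 69(4):1077–1099.

Delage, E., Kuhn, D., and Wiesemann, W. (2019). "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*, 65(7):3282–3301.

Delage, E. and Saif, A. (2022). The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing*, 34(1):333–353.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

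Fu, Q., Li, Z., and Teo, C.-P. (2025). Multi-sourcing procurement management: A closed-form mean-variance approach. *Production and Operations Management*, doi:10.1177/10591478251365557.

Guo, J., He, S., Jiang, B., and Wang, Z. (2022). A unified framework for generalized moment problems: A novel primal-dual approach. arXiv:2201.01445.

Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, volume 2, 79–94. Academic Press.

Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197.

Jiang, S., Li, Z., Bi, S., Teo, C.-P., and Huang, M. (2026). Dual sourcing made easy: Distributionally robust optimization of inventory systems under independent demand. *Operations Research*, doi:10.1287/opre.2024.1481.

Kerdreux, T., Colin, I., and d'Aspremont, A. (2017). An approximate Shapley-Folkman theorem. arXiv:1712.08559.

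Kuhn, D., Shafiee, S., and Wiesemann, W. (2025). Distributionally robust optimization. *Acta Numerica*, 34.

Li, Z., Fu, Q., and Teo, C.-P. (n.d.). A new method to solve zero-sum games under moment conditions. Working paper.

Li, Z., Peng, Y., Shao, H., and Teo, C.-P. (2026). The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.

Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582. arXiv:1203.5747.

Mao, T., Wang, R., and Wu, Q. (2022). Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73.

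Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. *Journal of the London Mathematical Society*, 8:73–82.

Müller, A. and Stoyan, D. (2002). *Comparison Methods for Stochastic Models and Risks*. Wiley.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176.

Udell, M. and Boyd, S. (2016). Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 64:355–378.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

Wolfe, P. (1961). A duality theorem for non-linear programming. *Quarterly of Applied Mathematics*, 19:239–244.

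## Appendix: Technical Proofs

### Part A: Proofs for Sections 2 and 3

We first record a minimax theorem of the type due to Wald (1950).

**Lemma A.1.** *Let $\Omega$ be a convex set of distributions on $\mathbb R_+^d$ with bounded $t$-th moments, $t>1$. Let the payoffs be uniformly Lipschitz in $\theta$, and let $Z^*$ be finite. For each $\eta>0$, some finitely supported lottery over actions earns at least $Z_1^*-\eta$ under every $F\in\Omega$.*

*Proof.* There is a constant $C_0$ with $|Z(Q,F)-Z(0|Q)|\le C_0$ for all $Q$ and $F$. Hence $S=\sup_QZ(0|Q)$ is finite, and actions with $Z(0|Q)<S-2C_0-1$ can be discarded without changing $\sup_QZ(Q,F)$.

By the Arzelà–Ascoli theorem and $t>1$, the remaining payoffs are totally bounded in the norm $\sup_\theta|f(\theta)|/(1+|\theta|^t)$. So there are actions $Q^1,\dots,Q^r$ with $\max_jZ(Q^j,F)\ge Z_1^*-\eta$ for every $F$. The convex set $\{(Z(Q^j,F))_j:F\in\Omega\}$ therefore misses the open orthant $(-\infty,Z_1^*-\eta)^r$. A separating functional is nonnegative, and after normalization it is the required lottery. Q.E.D.

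**Proof of Theorem 1i).**

*Step 1: Duality* (Isii 1962). Fix $Q$ and regard the worst-case expected profit as a function of the two moments. It is finite and convex on the set of attainable moments, and $(\mu,m_t)$ is an interior point of that set. Take a supporting affine function at this point and evaluate it at the moments of point masses. This gives $Y\le Z(\cdot|Q)$ with $y_0+y_1\mu+y_2m_t=Z_{wst}(Q)$. Integration shows that no $Y\le Z(\cdot|Q)$ has a larger objective value. Thus $P^*=Z^*$, and (2.3) restricted to $a=0$ attains the value $Z_{wst}(Q)$.

*Step 2: Nonzero multipliers do not help.* Suppose that $(y,a)$ is feasible at $Q^*$ with objective value $Z^*+\gamma$, where $\gamma>0$. Fix $0<\eta<\gamma/(1+m_t)$. We claim that, for all $Q$ near $Q^*$,
$$a\cdot v\le Z(\theta|Q^*)-Y(\theta)+\eta(1+\theta^t)\qquad\forall\theta\ge0,\ \forall v\in\partial Z(\theta|Q).\tag{A-1}$$
For $\theta$ beyond a fixed bound, compare $v$ with any $v^*\in\partial Z(\theta|Q^*)$. The claim follows from feasibility and $|v-v^*|=O(1+\theta^{t'})$. On the remaining compact interval, a sequence of violations with $Q\to Q^*$ would have a convergent subsequence. By the closed graph property, its limit would violate (2.3) at $Q^*$. This proves (A-1).

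For small $s>0$, the action $Q_s=Q^*-sa$ lies in $\mathcal Q$. Lebourg's mean value theorem (Clarke 1983, Theorem 2.3.7) gives $Z(\theta|Q_s)=Z(\theta|Q^*)-s\,a\cdot v$, where $v$ is a Clarke gradient at a point of the segment from $Q^*$ to $Q_s$. By (A-1),
$$Z(\theta|Q_s)\ge(1-s)Z(\theta|Q^*)+sY(\theta)-s\eta(1+\theta^t).$$
Integrating gives $Z_{wst}(Q_s)\ge Z^*+s\gamma-s\eta(1+m_t)>Z^*$, a contradiction. So $Q^*$ has zero multipliers and $P_1(Q^*)=Z^*$.

Finally, Step 1 shows that $P_1(Q)=Z_{wst}(Q)$ at every action with zero multipliers. This proves the last assertion. Q.E.D.

**Proof of Lemma 1.** The function $\bar\pi$ is convex and 1-Lipschitz, and $(\mu-q)^+\le\bar\pi(q)\le\min(\mu,m_tq^{1-t})$. Hence $\pi_\varepsilon$ is convex, equals $\mu-q$ near zero, and vanishes for large $q$. One plus its right derivative is the required distribution function $F_\varepsilon$.

For any $F$ with mean $\mu$, Taylor's formula at $\mu$ and Tonelli's theorem give
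$$\int\theta^t\,dF-\mu^t=t(t-1)\int_0^\infty q^{t-2}\big[\pi_F(q)-(\mu-q)^+\big]\,dq.\tag{A-2}$$
Let $I(\varepsilon)$ be the left side of (2.4). By (A-2), $F_\varepsilon$ has $t$-th moment $\mu^t+I(\varepsilon)$.

The function $I$ is continuous on $(0,\infty)$, strictly decreasing while positive, and eventually zero. The set $\Omega$ contains two distinct distributions, for instance two-point distributions with different lower atoms. At least one of them has $\pi_F\ne\bar\pi$, so (A-2) and monotone convergence give $I(0+)>m_t-\mu^t$. The root therefore exists and is unique, and $F^\circ\in\Omega$. Q.E.D.

**Proof of Proposition 1.** a) Under Assumption 2,
$$Z(\theta|Q)=\alpha+\beta\theta-\int(\theta-q)^+\,d\nu(q),$$
where $\alpha,\beta,\nu$ depend on $Q$ and $\nu$ is a nonnegative measure of mass at most $p$. For every $F\in\Omega$ we have $\pi_F\le\bar\pi\le\pi_{F^\circ}+\varepsilon^*$. Hence
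$$Z(Q,F^\circ)-Z(Q,F)=\int(\pi_F-\pi_{F^\circ})\,d\nu\le p\varepsilon^*.$$
Since $F^\circ\in\Omega$, we also have $Z_{wst}(Q)\le Z(Q,F^\circ)$ and $\sup_QZ(Q,F^\circ)\ge Z_1^*$. This proves a). Taking suprema over $Q$ gives $Z^*\ge Z_1^*-p\varepsilon^*$.

b) In (3.1), $Z(q,F)=p(\bar\pi(q)-\pi_F(q))$. Thus $Z_{wst}\equiv0$, and a) gives $Z_1^*\le p\varepsilon^*$. If the inequality were strict, some $F\in\Omega$ would satisfy $\pi_F\ge\bar\pi-\varepsilon$ for some $0<\varepsilon<\varepsilon^*$. Jensen's inequality then gives $\pi_F\ge\pi_\varepsilon$. By (A-2),
$$m_t-\mu^t\ge I(\varepsilon)>I(\varepsilon^*)=m_t-\mu^t,$$
which is impossible.

c) By Lemma A.1, a lottery over finitely many quantities in (3.1) guarantees $p\varepsilon^*-\eta$. Form a game from these quantities and one extra action whose payoff is the lottery's average payoff. This game satisfies Assumption 2 and has $Z^*\ge p\varepsilon^*-\eta$. An average never exceeds its largest term, so one of the original quantities is a best response to $G$. That quantity guarantees zero. Q.E.D.

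**Proof of Proposition 2.** Put $q_0=(\mu^2+\sigma^2)/(2\mu)$. The bound of Scarf (1958) is
$$\bar\pi(q)=\begin{cases}\mu-q\mu^2/(\mu^2+\sigma^2),&0\le q\le q_0,\\ \tfrac12\big(\sqrt{\sigma^2+(q-\mu)^2}-(q-\mu)\big),&q\ge q_0.\end{cases}$$
Let $\sigma\omega(v)$ be the length of the interval $\{q:\psi(q)>\sigma v/2\}$. With $\varepsilon=u\sigma/2$, equation (2.4) becomes $\int_u^\infty\omega(v)\,dv=1$.

An endpoint of this interval on the second branch is $\mu\pm\sigma(1/v-v)/2$. A left endpoint on the first branch is $\sigma v(1+\rho^{-2})/2$. Therefore
$$\omega(v)=\frac1\rho+\frac1{2v}-v-\frac v{2\rho^2}\qquad\text{for }0<v\le\min(\rho,1/\rho).$$
If $\rho\le1$, then $\omega(v)=1/v-v$ on $[\rho,1]$, and $\omega$ vanishes beyond 1. If $\rho>1$, the graph of $\psi$ above height $\mu/2$ is a triangle, and $\int_{1/\rho}^\infty\omega=(\rho^2-1)^2/(4\rho^4)$. Integrating,
$$2\int_u^\infty\omega=\begin{cases}u^2-\ln u^2-1,&\rho\le u\le1,\\ u^2-\ln(\rho u)-2u/\rho+u^2/(2\rho^2)+\tfrac12,&u\le\min(\rho,1/\rho).\end{cases}$$
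At $u=\min(\rho,1/\rho)$ this expression is below 2 exactly when $\rho>u_0$. The two cases follow.

The first branch of $\bar\pi$ is tangent to the convex second branch and so lies below it. Hence $\omega(v)\le(1/v-v)^+$ for all $v$, which gives $u\le u_0$. Q.E.D.

**Proof of Theorem 1ii).** The bound was obtained in the proof of Proposition 1a). The remaining statements are Propositions 1b) and 2. Q.E.D.

### Part B: Proofs for Section 4

We first normalize the payoffs. From each $z_i(\cdot|Q_i)$ subtract $\beta(\theta-\mu)$, where $\beta$ is its limiting slope at infinity. No expected payoff changes, and the total payoff becomes uniformly Lipschitz. Next put $x=(\theta-\mu)/\sigma$ and divide all payoffs by $p\sigma$. For $i\ge1$, extend each payoff to the left with slope 1.

Now $x$ has mean 0 and variance 1. Each payoff with $i\ge1$ is concave on $\mathbb R$, with limiting slopes 1 and 0.

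**Proof of Lemma 2.** We may assume that exactly $k\ge1$ decisions are random. Let $H$ be the sum of their lottery-averaged payoffs, and let $H'$ be its right derivative.

*Step 1: Choose nodes.* The function
$$A(x)=\frac{\arctan x+\pi/2}{\pi}+\frac{k-H'(x)}k$$
increases from 0 to 2. Put $x_j=\inf\{x:A(x)\ge2j/m\}$ for $1\le j\le m-1$. These nodes cut the line into open intervals. On each interval, the variation $\Delta\varphi$ of $\arctan x$ and the variation $\Delta s$ of $H'$ satisfy
$$\Delta\varphi/\pi+\Delta s/k\le2/m.\tag{B-1}$$

*Step 2: Round.* Vary the $k$ lotteries within their supports, and let $\tilde H$ be the resulting sum. Maximize $\tilde H(x_1)$ subject to $\tilde H(x_j)=H(x_j)$ for $2\le j\le m-1$. This is a feasible linear program over a compact polytope. It has $k+m-2$ equations, counting the normalizations. An optimal vertex has at most $k+m-2$ positive entries, so at most $m-2$ decisions remain random. Moreover, $\tilde H\ge H$ at every node.

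*Step 3: Bound the loss.* Let $a<b$ be consecutive nodes. On $(a,b)$, the concave function $\tilde H$ lies above the chord of $H$. Write $\alpha,\varphi,\beta$ for the arctangents of $a,x,b$. Then
$$H(x)-\tilde H(x)\le\Delta s\,\frac{(x-a)(b-x)}{b-a}=\Delta s\,(1+x^2)\,\frac{\sin(\varphi-\alpha)\sin(\beta-\varphi)}{\sin(\beta-\alpha)}.$$
The slopes of $\tilde H$ lie in $[0,k]$. So on the two unbounded intervals, $H-\tilde H$ is at most $\Delta s$ times the distance to the nearest node. This is the same trigonometric bound with $\alpha=-\pi/2$ or $\beta=\pi/2$.

The last fraction is at most $\frac12\tan(\Delta\varphi/2)$. Since $m\ge4$, we have $\Delta\varphi\le\pi/2$, and thus $\frac12\tan(\Delta\varphi/2)\le\Delta\varphi/\pi$. By (B-1), $\Delta s\,\Delta\varphi/\pi\le k/m^2$. Hence $H-\tilde H\le k(1+x^2)/m^2$ everywhere, and the expected loss is at most $2k/m^2$. Q.E.D.

**Proof of Theorem 1iii).** Lemma A.1 gives a finite lottery that guarantees $Z_1^*-\eta$. By (2.2), only its marginals matter. Replace the lottery over $Q_0$ by its mean. By concavity, this lowers no expected payoff.

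Apply Lemma 2 with $k=2^{j+1}$ and $m=2^j+2$, starting from a sufficiently large $j$ and descending to $j=1$. The total loss is at most
$$\sum_{j\ge1}\frac{2^{j+2}}{(2^j+2)^2}\le\frac12+\frac49+\sum_{j\ge3}\frac4{2^j}<2.$$

At most two decisions are still random. For each of them, choose from its support an action with the largest payoff $b$ at $x=0$. By Jensen's inequality, the lottery earned at most $b$. The chosen action earns at least $b+E\min(x,0)\ge b-\frac12$.

The resulting pure action guarantees $Z_1^*-\eta-3$. Let $\eta\to0$ and restore the factor $p\sigma$. Q.E.D.

### Part C: Proofs for Section 5

Here $c$ and $C$ denote positive absolute constants that may change between occurrences.

We use Theorem 4 in the arXiv version of Lovett and Meka (2015). *Let $v_r\in\mathbb R^N$, let $x^0\in[-1,1]^N$, and let thresholds $\lambda_r\ge0$ satisfy $\sum_re^{-\lambda_r^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle x-x^0,v_r\rangle|\le\lambda_r|v_r|$ for all $r$.* They state this for finitely many vectors and coordinates arbitrarily close to $\pm1$. Compactness gives the present form for countably many vectors.

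**Lemma C.1.** *Let $f_i=f_i^+-f_i^-$ for $1\le i\le N$, where each $f_i^\pm$ is convex and 1-Lipschitz on $\mathbb R^2$. There are signs $\chi_i$ with $\sum_i\chi_if_i(\theta)\ge-C(1+|\theta|^2)$ for all $\theta$.*

*Proof. Step 1: Affine approximations.* Fix an integer $j\ge0$. On $S=[-1,1]^2$ put
$$g_i^\pm(\theta)=2^{-j}\big[f_i^\pm(2^j\theta)-f_i^\pm(0)\big],\qquad g=(g_i^+-g_i^-)_{i\le N}.$$
Choose subgradients $s_i^\pm(\theta)$ of length at most 1, and let $\bar s(\theta)$ be the average of all $2N$ of them.

For $l\ge0$, cut $[-4,4)^2$ into $4^l$ equal half-open squares, of diameter $\delta_l$. Their nonempty preimages in $S$ under $\theta\mapsto\theta+\bar s(\theta)$ are the *cells of level $l$*. Let $\theta,\theta'$ share a cell. Since $\langle\theta-\theta',\bar s(\theta)-\bar s(\theta')\rangle\ge0$, expanding the squared distance between their images gives
$$|\theta-\theta'|\le\delta_l,\qquad\langle\theta-\theta',\bar s(\theta)-\bar s(\theta')\rangle\le\delta_l^2/2.$$
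By convexity,
$$0\le g_i^\pm(\theta)-g_i^\pm(\theta')-\langle s_i^\pm(\theta'),\theta-\theta'\rangle\le\langle s_i^\pm(\theta)-s_i^\pm(\theta'),\theta-\theta'\rangle.$$
Each of these $2N$ remainders is at most $2\delta_l$, and their sum is at most $N\delta_l^2$. Their squares therefore sum to at most $2N\delta_l^3$.

So each cell $E$ of level $l$ has an affine map $T_E:\mathbb R^2\to\mathbb R^N$ with $|g-T_E|\le C\sqrt N\,2^{-3l/2}$ on $E$. Let $E'$ be the parent of $E$, and put $T_{E'}=0$ at level 0. The values of $T_E-T_{E'}$ span a space $V_E$ of dimension at most 3. On $E$ they have length at most $C\sqrt N\,2^{-3l/2}$.

*Step 2: Partial signing.* Let $N\ge32$. Define real numbers $l_j$ by $4^{l_j}=2^{-j}N/512$. For every $j$, $l$ and $E$, give each vector of an orthonormal basis of $V_E$ the threshold $8\sqrt{(l-l_j)^+}$. Give the vector $(f_i(0))_i$ the threshold zero. The sum in the Lovett–Meka condition is at most
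$$1+3\sum_{j,l}4^l\,16^{-(l-l_j)^+}=1+3\sum_j4^{l_j}\sum_l4^{-|l-l_j|}\le1+\frac N{32}\le\frac N{16}.$$
Take the resulting $x$. Telescoping $g$ along the nested cells that contain $\theta\in S$ gives
$$|\langle x-x^0,g(\theta)\rangle|\le C\sqrt N\sum_{l>l_j}\sqrt{l-l_j}\;2^{-3l/2}\le C\,2^{3j/4}N^{-1/4}.$$
For an arbitrary $\theta\in\mathbb R^2$, use the least $j$ with $\theta\in2^jS$. This yields
$$\Big|\sum_i(x_i-x_i^0)f_i(\theta)\Big|\le C\,2^{7j/4}N^{-1/4}\le CN^{-1/4}(1+|\theta|^2).$$

*Step 3: Full signing.* Start from $x^0=0$. Repeat Step 2 on the coordinates not yet equal to $\pm1$, as long as at least 32 remain. Their number at least halves in each round, so the factors $N^{-1/4}$ have a bounded sum.

Round each remaining coordinate to the sign of $f_i(0)$, choosing either sign if $f_i(0)=0$. Then $(\chi_i-x_i)f_i(\theta)\ge-4|\theta|$ for each of these fewer than 32 coordinates. Q.E.D.

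**Proof of Theorem 2a).** The case $\Sigma=0$ is trivial, and $d=1$ follows from Theorem 1iii) with $p=2L$. Let $d=2$.

Extend each payoff $z$ of decisions $1,\dots,n$ to the plane by $\sup_{\theta'\ge0}\{z(\theta')-L|\theta-\theta'|\}$. The extension is concave and $L$-Lipschitz. After translating and scaling, $L=1$ and $E|\theta|^2=1$.

As before, Lemma A.1 gives finite lotteries that guarantee $Z_1^*-\eta$, with $Q_0$ deterministic. At a further loss of $\eta$, we may take each lottery to be uniform on a list of $2^k$ actions, with repetitions allowed.

Pair the entries of each list, and apply Lemma C.1 to the payoff differences of all the pairs together. From each pair keep the entry selected by its sign. The lists now have length $2^{k-1}$, and the average total payoff changes by $2^{-k}\sum\chi_if_i$. The expected loss is at most $C2^{-k}$ under every $F\in\Omega$. Repeat until each list has one entry. The losses sum to at most $C$. Letting $\eta\to0$ completes the proof. Q.E.D.

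**Proof of Theorem 2b).** It suffices to treat $d=3$, since further coordinates can be ignored by the payoff and made independent and uniform. Let $B=[0,1]^3$ and $e(s)=\exp(2\pi\mathrm is)$. Norms of functions are taken over $B$.

*Step 1: One scale.* Let $M$ be a multiple of 100, and put $J=M/2$ and $N=J^2M$. For $i=(j,k)$ with $j\in\{0,\dots,J-1\}^2$ and $0\le k<M$, define
$$s_i(\theta)=\theta_1+(j_1\theta_2+j_2\theta_3)/J-k/M.$$
The Fejér kernel $\Phi(s)=\sum_{|r|<M}(1-|r|/M)e(rs)$ is nonnegative, has mean 1, and satisfies $\sum_k\Phi(s-k/M)=M$. Let $h$ be the 1-periodic function of mean zero with $h''(s)=\Phi(s)\cos(4\pi Ms)$. Its Fourier coefficients are
$$\hat h(r)=-\frac{1-\big||r|-2M\big|/M}{8\pi^2r^2}\quad\text{for }M<|r|<3M,$$
and zero otherwise. For $x\in\mathbb R^N$ put $D_x=\sum_ix_ih(s_i)$.

For $\tau\in[0,1/(6M))^3$, let $\Lambda_\tau=\tau+\{0,\dots,6M-1\}^3/(6M)$. This grid has $864N$ points. We claim that
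$$c|x|^2\le\sum_{\theta\in\Lambda_\tau}D_x(\theta)^2\le C|x|^2.\tag{C-1}$$
Writing $\hat x_j(r)=\sum_kx_{jk}e(-rk/M)$, we have
$$D_x(\theta)=\sum_r\hat h(r)e(r\theta_1)\sum_j\hat x_j(r)\,e\big(r(j_1\theta_2+j_2\theta_3)/J\big).$$
The frequencies $r$ are distinct modulo $6M$, so their terms are orthogonal on the grid.

We use the following consequence of Theorem 1 of Montgomery and Vaughan (1974). If the numbers $\xi_j$ are $\delta$-separated modulo 1, then $\sum_{b=0}^{m-1}|\sum_jc_je(b\xi_j)|^2$ lies between $(m-1/\delta)\sum|c_j|^2$ and $(m+1/\delta)\sum|c_j|^2$.

For fixed $r$, the numbers $rj_1/(6MJ)$ are $1/(3M)$-separated modulo 1. Apply the inequality with $m=6M$, first in $\theta_2$ and then in $\theta_3$. It shows that the grid average of $D_x^2$ lies between $1/4$ and $9/4$ times
$$\sum_r|\hat h(r)|^2\sum_j|\hat x_j(r)|^2.$$
Each residue class modulo $M$ contains at most four frequencies of $h$. All of them have $|\hat h(r)|\le CM^{-2}$. One of them has $|r-2M|\le M/2$, and hence $|\hat h(r)|\ge cM^{-2}$. By Parseval's identity, the displayed sum is comparable to $M^{-3}|x|^2$. This proves (C-1).

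*Step 2: A vector far from all sign vectors.* We show that some $x\in[-1,1]^N$ satisfies
$$\|D_{\chi-x}\|_1\ge c\quad\text{and}\quad\|D_{\chi-x}\|_2\le C\qquad\text{for all }\chi\in\{\pm1\}^N.\tag{C-2}$$
The second bound holds for every $x$ in the cube, by averaging (C-1) over $\tau$.

Call $(x,\tau)$ *bad* if, for some $\chi$ and some set $T\subset\Lambda_\tau$ of $N/2$ points, $|D_{\chi-x}|\le\eta$ on $\Lambda_\tau\setminus T$. Let $A$ be the map $x\mapsto D_x|_{\Lambda_\tau}$. For a bad pair, $A(\chi-x)$ lies within $\eta\sqrt{864N}$ of the coordinate subspace of $T$. Project orthogonally onto the range of $A$ and use (C-1). It follows that $\chi-x$ lies within $C\eta\sqrt N$ of a subspace of dimension $N/2$ that depends only on $T$ and $\tau$.

Draw $x$ uniformly from the cube. Its density is at most $3^N$ times the standard Gaussian density. A ball of radius $R$ in $\mathbb R^k$ has Gaussian measure at most $(3R^2/k)^{k/2}$. Apply this in the orthogonal complement of the subspace, and sum over $\chi$ and $T$. For each $\tau$, the probability of a bad pair is at most
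$$2^N\,2^{864N}\,3^N(C\eta)^{N/2}.$$
This is below $1/2$ for a small absolute constant $\eta$. By Fubini's theorem, some $x$ is not bad for at least half of the shifts $\tau$. Averaging over the grids gives $\|D_{\chi-x}\|_1\ge\eta/3456$ for every $\chi$. This proves (C-2).

*Step 3: Many scales.* Take $M_l=100^l$ for $1\le l\le\ell$, with vectors $x^l$ from Step 2. For arbitrary sign vectors $\chi^l$, let $D^l$ be the function $D_{\chi^l-x^l}$ at scale $M_l$, and put $D=\sum_lD^l$. We claim that
$$\|D\|_1\ge c\sqrt\ell.\tag{C-3}$$

Frequencies and convolutions now refer to $\theta_1$. The de la Vallée Poussin kernel $V_m$ is even and has $L^1$ norm at most 3. Its Fourier coefficients are 1 for $|r|\le m$ and 0 for $|r|\ge2m$. Put
$$\varphi_l=\tfrac16(V_{3M_l}-V_{M_l/2})*\operatorname{sign}D^l.$$
Then $\varphi_l$ is real, $|\varphi_l|\le1$, and $\int_BD^l\varphi_l=\|D^l\|_1/6$. Its frequencies lie in $M_l/2<|r|<6M_l$.

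For $0<\alpha\le1$, put $\beta=\alpha/\sqrt\ell$ and $\Pi_l=\prod_{k\le l}(1+\mathrm i\beta\varphi_k)$. Then $|\Pi_l|\le2$ and
$$\Pi_l=1+\mathrm i\beta\sum_{k\le l}\varphi_k\Pi_{k-1}.$$
Both $D^l$ and $\varphi_l\Pi_{l-1}$ have their frequencies in $M_l/4<|r|<7M_l$, and these bands are disjoint for different $l$. Orthogonality gives $\|\Pi_l-1\|_2\le2\alpha$, and also
$$2\|D\|_1\ge\Big|\int_BD\,\Pi_\ell\Big|=\beta\Big|\sum_l\int_BD^l\varphi_l\Pi_{l-1}\Big|\ge\beta\sum_l\Big(\tfrac16\|D^l\|_1-2\alpha\|D^l\|_2\Big).$$
By (C-2), a small absolute constant $\alpha$ yields (C-3).

*Step 4: Adverse Nature's reply.* Let $P$ be the $L^2(B)$ projection of $\operatorname{sign}D$ onto the polynomials of degree at most 2. Since $\|P\|_2\le1$, its coefficients are bounded by an absolute constant. So its Fourier coefficients in $\theta_1$ are $O(1/|r|)$, and the Cauchy–Schwarz inequality gives
$$\Big|\int_BDP\Big|\le C\sum_lM_l^{-1/2}\|D^l\|_2\le C.$$
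For a small absolute constant $c_0>0$, the function $1-c_0(\operatorname{sign}D-P)$ is nonnegative on $B$. It has the same moments of degree at most 2 as the uniform density, so it defines some $F\in\Omega$. Since $\int_BD=0$,
$$\int D\,dF\le C-c\sqrt\ell.\tag{C-4}$$

*Step 5: The game.* Introduce one decision $\chi_i=\pm1$ for every index $i$ at every scale. At a given scale, with $x$ the vector from Step 2, let $g''=\Phi$ and $g(0)=g'(0)=0$. Define on $\mathbb R^3$
$$f_i(\theta|\chi_i)=-g(s_i(\theta))+\chi_ih(s_i(\theta))-D_x(\theta)/N-2|\theta|^2.$$
This function is concave. Indeed, $|h''|\le g''$, and the Hessian of $D_x/N$ has norm at most $3N^{-1}\sum_i\Phi(s_i)=3$.

On $B$ we have $|g'(s_i)|\le3$, $|h'|\le1$ and $|\nabla s_i|\le\sqrt3$. Hence $|\nabla f_i|\le9\sqrt3<16$ there. Let $z_i(\cdot|\chi_i)$ be the infimum of the tangent planes of $f_i(\cdot|\chi_i)$ at points of $B$. It is concave and 16-Lipschitz. It is at least $f_i$ everywhere and equals $f_i$ on $B$.

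The function $\sum_kg(s-k/M)$ has constant second derivative. So the total payoff satisfies
$$Z(\theta|\chi)\ge R(\theta)+D(\theta),$$
with equality on $B$, where $R$ is a quadratic polynomial independent of $\chi$. The expectation of $R$ has the same value $V$ throughout $\Omega$.

If the signs are drawn at random with means $x^l$, then $D$ averages to zero at every point. Hence every $F\in\Omega$ has a reply worth at least $V$, and $Z_1^*\ge V$. On the other hand, (C-4) applies to every $\chi$ and gives $Z^*\le V+C-c\sqrt\ell$.

The game has at most $10^{6\ell}$ decisions. Take $\ell=\lfloor\frac16\log_{10}n\rfloor$ and add decisions with zero payoff to reach $n$. Q.E.D.

### Part D: Proof for Section 6

**Proof of Proposition 3.** The distributions $F_\varepsilon$ exist as in Lemma 1. For large $\varepsilon$, $F_\varepsilon$ is the point mass at $\mu$, which lies in $\Omega$ by Jensen's inequality. Whenever $F_\varepsilon\in\Omega$, the proof of Proposition 1a) bounds the gap by $p\varepsilon$.

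Conversely, game (3.1) has $Z^*=0$. If $Z_1^*<p\varepsilon$, then some $F\in\Omega$ has $\pi_F\ge\pi_\varepsilon$. The means are equal, so $F_\varepsilon$ precedes $F$ in convex order. Thus $\int\phi_j\,dF_\varepsilon\le\int\phi_j\,dF\le b_j$ for all $j$, and $F_\varepsilon\in\Omega$. Therefore (3.1) attains the stated gap. Q.E.D.
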